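\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Lip}{\operatorname{Lip}}

\title{A Short Proof of the R\'enyi--Donsker--Varadhan Variational Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the variational formula of Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang for the R\'enyi divergences $R_\alpha(Q\|P)$. It covers every real order $\alpha\neq0,1$, singular measures, infinite divergences, unbounded test functions, and bounded Lipschitz test functions on an arbitrary metric space. The proof maximizes one function of one real variable, whose maximizer does not depend on $\alpha$. Using this maximization twice gives the upper bound, and a single application of monotone convergence shows that the bound is sharp. Neither H\"older's inequality, $f$-divergence duality, nor the theorems of Lusin and Tietze are needed.
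\end{abstract}

\section{Introduction}
Variational representations express a divergence between probability measures $Q$ and $P$ through expectations of test functions, which makes it possible to estimate the divergence from samples. For the Kullback--Leibler (KL) divergence the standard example is the Donsker--Varadhan formula \cite{DV}. Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang \cite{BDKRW} proved its counterpart for R\'enyi divergences of order $\alpha\in\mathbb R\setminus\{0,1\}$:
\begin{equation}\label{eq:F}
R_\alpha(Q\|P)=\sup_{g\in\Gamma}F(g),\qquad
F(g)\equiv\frac1{\alpha-1}\log\int e^{(\alpha-1)g}dQ-\frac1\alpha\log\int e^{\alpha g}dP,
\end{equation}
for a range of function spaces $\Gamma$; see Theorem \ref{thm:main}. This is the main result of \cite{BDKRW} and the basis of its consistency theory for neural-network estimators. It has since been used in contrastive learning \cite{LS} and privacy auditing \cite{KVA}.

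Formally, the supremum is attained at $\log(dQ/dP)$. The difficulty is that this function can be unbounded or infinite, and both terms of $F$ can diverge as one approaches it. In this work we compare $F$ with a functional in which the two terms cancel pointwise, before any integral is taken. Its integrand increases whenever $g$ moves toward the log-likelihood ratio, whatever the value of $\alpha$ and even where that ratio is infinite. One argument therefore handles all orders and all pairs of measures.

Section \ref{sec:background} fixes notation, Section \ref{sec:formula} states the results and compares the argument with the original one, and Section \ref{sec:proofs} contains the proofs.

\subsection{Related Work}
The proof in \cite[Section 6.1]{BDKRW} starts from an inequality of Atar, Chowdhary and Dupuis \cite{ACD}. Closer to the present argument are two works that obtain the R\'enyi objective by rescaling an objective that is linear in the measures. Berta, Fawzi and Tomamichel \cite[Lemma 3]{BFT} do this for finite-dimensional quantum states, using a coordinatewise optimization and treating $0<\alpha<1$ and $\alpha>1$ in turn. Birrell, Katsoulakis and Pantazis \cite[Section II]{BKP} do it on general spaces, for $Q\ll P$ and finite divergence. They take as input the Legendre-transform representation of $f$-divergences \cite{NWJ}; see also \cite[Chapter 7]{PW}. That representation carries the measure-theoretic part of their derivation.

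The linear objective and the rescaling step used below are those of \cite{BFT,BKP}, written in a logarithmic variable. For the KL divergence, a similar combination of a pointwise inequality, truncation and optimization over shifts appears in L\'eonard \cite[Proposition 3.1]{Leonard}. Truncation of the likelihood ratio is also used in \cite{BDKRW}, and the $L^1$-density of Lipschitz functions is standard. The contribution here is to show that, in the logarithmic variable, one scalar lemma supplies the rescaling step, the upper bound and the convergence of the truncations. This gives the theorem in full generality without appeal to any other variational formula.

\section{Background on R\'enyi Divergences}\label{sec:background}
Throughout, $Q$ and $P$ are probability measures on $(\Omega,\mathcal M)$, $\alpha\in\mathbb R\setminus\{0,1\}$, and $c\equiv\alpha(\alpha-1)$. The R\'enyi divergence may be computed with any dominating measure \cite{vEH}. We use $\nu=Q+P$, with densities $q=dQ/d\nu$ and $p=dP/d\nu$ chosen so that $q,p\ge0$ and $q+p=1$ everywhere. With the conventions $0^s=\infty$ for $s<0$, $\log0=-\infty$ and $\log\infty=\infty$,
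\begin{equation}\label{eq:R}
R_\alpha(Q\|P)=\frac1c\log\int q^\alpha p^{1-\alpha}d\nu .
\end{equation}
This is the definition of \cite[Section 2]{BDKRW} written as one formula. Indeed, for $0<\alpha<1$ the set $\{p=0\}$ contributes nothing. For $\alpha>1$ it is $\nu$-null if $Q\ll P$ and contributes $+\infty$ otherwise. For $\alpha<0$, \eqref{eq:R} agrees with the defining relation $R_\alpha(Q\|P)=R_{1-\alpha}(P\|Q)$.

We write $\mathcal M(\Omega)$ for the measurable functions $\Omega\to\mathbb R$ and $\mathcal M_b(\Omega)$ for the bounded ones. On a metric space, $\Lip_b(\Omega)$ denotes the bounded Lipschitz functions, with no restriction on the Lipschitz constant.

\section{Variational Formula for the R\'enyi Divergences}\label{sec:formula}
The following is Theorem 3.1 of \cite{BDKRW}. We prove it in Section \ref{sec:main_proof}.

\begin{theorem}[R\'enyi--Donsker--Varadhan Variational Formula]\label{thm:main}
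Define $F$ on $\mathcal M(\Omega)$ as in \eqref{eq:F}, reading both $\infty-\infty$ and $-\infty+\infty$ as $-\infty$. Suppose that $\Gamma\subset\mathcal M(\Omega)$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $\Gamma\supset\mathcal M_b(\Omega)$;
\item[(b)] $\Omega$ is a metric space, $\mathcal M$ is its Borel $\sigma$-algebra, and $\Gamma\supset\Lip_b(\Omega)$.
\end{enumerate}
Then $R_\alpha(Q\|P)=\sup_{g\in\Gamma}F(g)$.
\end{theorem}

The proof also identifies all optimizers; see Section \ref{sec:cor_proof}.

\begin{corollary}[Characterization of the Optimizers]\label{cor:opt}
Suppose $R_\alpha(Q\|P)<\infty$ and let $g\in\mathcal M(\Omega)$. Then $F(g)=R_\alpha(Q\|P)$ if and only if $g=\log(q/p)+s$ $\nu$-a.e.\ for some $s\in\mathbb R$. In particular, $\mathcal M(\Omega)$ contains an optimizer exactly when $Q$ and $P$ are mutually absolutely continuous.
\end{corollary}

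The sufficiency part is \cite[Corollary 3.2]{BDKRW}. Our proof of Theorem \ref{thm:main} simplifies the original in three places.
\begin{enumerate}
\item In \cite{BDKRW} the bound $F\le R_\alpha(Q\|P)$ is first proved for bounded functions by H\"older's inequality, in two cases. It is then extended to unbounded functions by truncation, in three more cases. Here it is obtained for all measurable functions at once, with no approximation.
\item Sharpness is proved there in three further cases, two of them with iterated limits, and negative orders are reached by symmetry. Here it is a single monotone limit. The range of $\alpha$ matters only when an elementary expression is evaluated at $0$ or $\infty$.
\item The passage to $\Lip_b(\Omega)$ uses Lusin's theorem, the Tietze extension theorem, and a Lipschitz approximation of continuous functions. Here it is one application of the $\pi$-$\lambda$ theorem.
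\end{enumerate}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the R\'enyi--Donsker--Varadhan Variational Formula}\label{sec:main_proof}
The argument rests on the function
\[
\ell(t;a,b)\equiv\frac{a\,e^{(\alpha-1)t}}{\alpha-1}-\frac{b\,e^{\alpha t}}{\alpha},\qquad t\in\mathbb R .
\]

\begin{lemma}\label{lem:scalar}
Let $a,b\in[0,\infty)$, not both zero. Then $\ell(\,\cdot\,;a,b)$ is strictly increasing to the left of $\log(a/b)\in[-\infty,\infty]$ and strictly decreasing to the right of it, and
\begin{equation}\label{eq:scalar}
\sup_{t\in\mathbb R}\ell(t;a,b)=\frac{a^\alpha b^{1-\alpha}}{c}.
\end{equation}
\end{lemma}

\begin{proof}
The derivative in $t$ is $e^{(\alpha-1)t}(a-be^t)$, which gives the monotonicity. If $a,b>0$, substitute $t=\log(a/b)$ and use $\frac1{\alpha-1}-\frac1\alpha=\frac1c$. If $b=0$, both sides of \eqref{eq:scalar} are $\infty$ when $\alpha>1$ and $0$ otherwise. If $a=0$, both are $\infty$ when $\alpha<0$ and $0$ otherwise.
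\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $R=R_\alpha(Q\|P)$ and set
\[
\tau(x)\equiv\frac{e^{cx}}{c},\qquad L(g)\equiv\int\ell(g;q,p)\,d\nu .
\]
Since $\tau'>0$, the map $\tau$ extends to a continuous, strictly increasing map from $[-\infty,\infty]$ into itself. By \eqref{eq:R}, $\tau(R)=\frac1c\int q^\alpha p^{1-\alpha}d\nu$.

\medskip
\noindent 1) \emph{Upper bound.} Let $g\in\mathcal M(\Omega)$ satisfy $F(g)>-\infty$, and put
\[
A=\int e^{(\alpha-1)g}dQ\in(0,\infty],\qquad B=\int e^{\alpha g}dP\in(0,\infty].
\]
By the convention on infinities, $A=\infty$ is possible only if $\alpha>1$, and $B=\infty$ only if $\alpha<0$. Thus neither $A/(\alpha-1)$ nor $-B/\alpha$ is $-\infty$, and integrating term by term gives $L(g+t)=\ell(t;A,B)$ for all $t\in\mathbb R$. Hence
\begin{equation}\label{eq:chain}
L(g)\;\le\;\tau(F(g))\;=\;\sup_{t\in\mathbb R}L(g+t)\;\le\;\tau(R).
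\end{equation}
The equality is \eqref{eq:scalar} for the pair $(A,B)$, because $A^\alpha B^{1-\alpha}=e^{cF(g)}$. (If $A$ or $B$ is infinite, then $c>0$ and both sides are $+\infty$.) The first inequality follows by taking $t=0$. The last is \eqref{eq:scalar} for the pair $(q,p)$, integrated against $\nu$. Therefore $F\le R$ on all of $\mathcal M(\Omega)$.

\medskip
\noindent 2) \emph{Sharpness.} Let $[x]_n\equiv\max\{-n,\min\{x,n\}\}$ and define
\[
g_n\equiv[\log(q/p)]_n\in\mathcal M_b(\Omega),\qquad n=0,1,2,\dots
\]
At every point, $g_n$ starts at $0$ and converges monotonically to $\log(q/p)\in[-\infty,\infty]$. So Lemma \ref{lem:scalar} gives
\[
\ell(g_n;q,p)\nearrow\frac{q^\alpha p^{1-\alpha}}{c}.
\]
The first term of this sequence, $q/(\alpha-1)-p/\alpha$, is integrable, so $L(g_n)\to\tau(R)$ by monotone convergence. Now \eqref{eq:chain} forces $F(g_n)\to R$. Together with step 1, this proves the theorem under (a).

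\medskip
\noindent 3) \emph{Lipschitz functions.} Assume (b), and let $V$ be the closure of $\Lip_b(\Omega)$ in $L^1(\nu)$. It is a closed linear subspace containing $1$, so the Borel sets $E$ with $1_E\in V$ form a $\lambda$-system. This system contains every nonempty closed set $C$, since
\[
\max\{1-k\operatorname{dist}(\cdot,C),0\}\searrow1_C\qquad\text{as }k\to\infty .
\]
By the $\pi$-$\lambda$ theorem it contains every Borel set. Thus $V$ contains the simple functions, and $V=L^1(\nu)$.

Fix $n$ and take $f_k\in\Lip_b(\Omega)$ converging to $g_n$ in $L^1(\nu)$ and, after passing to a subsequence, $\nu$-a.e. The functions $[f_k]_n$ are Lipschitz, are bounded by $n$, and converge to $g_n$ both $Q$-a.e.\ and $P$-a.e. Bounded convergence gives
\[
\sup_{g\in\Gamma}F(g)\ge\lim_{k\to\infty}F([f_k]_n)=F(g_n).
\]
Steps 1 and 2 now prove the theorem under (b).
\end{proof}

\subsection{Proof of the Characterization of the Optimizers}\label{sec:cor_proof}

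\begin{proof}[Proof of Corollary \ref{cor:opt}]
We keep the notation above. Since $R\ge F(0)=0$, both $R$ and $\tau(R)$ are finite. If $g=\log(q/p)+s$ $\nu$-a.e., then $q,p>0$ $\nu$-a.e., because $g$ is real-valued. Hence $A=e^{(\alpha-1)s+cR}$ and $B=e^{\alpha s+cR}$, which gives $F(g)=R$.

Conversely, suppose $F(g)=R$. Then $A$ and $B$ are finite, so the supremum in \eqref{eq:chain} is attained at $t=\log(A/B)$, and $L(g+t)=\tau(R)$. The two sides of the pointwise inequality $\ell(g+t;q,p)\le q^\alpha p^{1-\alpha}/c$ therefore have the same finite integral, so they agree $\nu$-a.e. By the strict monotonicity in Lemma \ref{lem:scalar}, $g+t=\log(q/p)$ $\nu$-a.e.

Finally, $\log(q/p)$ is finite $\nu$-a.e.\ exactly when $Q$ and $P$ are mutually absolutely continuous.
\end{proof}

\end{document}
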